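# Only Constant Weight Maps Compose: Rigidity and Exact Repair of Truthfulness in Adaptive Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive ensemble pays each contributor its leave-one-out marginal and computes serving weights from a window of the same marginals. Anonymous (2026) showed that this design is manipulable if the *rent gradient*, the derivative of future weight in the current report, exists and is nonzero. We remove both hypotheses. Under Brier settlement, with any window of at least two samples and positive allocation stakes, truthfulness composes **if and only if the weight map is constant** on the attainable statistics. This holds for every Borel map, pool size, number of outcomes and delay law. For every smooth strictly proper score, a corresponding rigidity statement excludes all nonconstant analytic maps once the window has three samples. The profitable deviation can be a single, arbitrarily small misreport that evades detectors with access to all reports and labels. No payment rule repairs the failure when stakes are private. Changing the statistic does: up to scale, the smooth allocations that can be delivered truthfully are exactly the divergence-free ones. With $n\ge3$ agents, shrinking the label-dependent part of the marginal by $(n-2)/(n-1)$ preserves the affine map's expected weights and gives strict truthfulness at every stake.

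## 1 Introduction

When a contributor values its future serving weight, each report earns a payment and also changes its later influence. Theorem 1 of Anonymous (2026) shows that a first-order gain in influence outweighs the second-order loss in payment. That theorem assumes a differentiable rent (S2) with nonzero gradient (S3). The latter is verified there for a two-agent example, for population versions of particular binary maps, and numerically at selected operating points.

This leaves open whether a well-chosen map avoids the problem at finite windows. The same paper also asks whether the influence can be priced. We answer both questions.

**Contributions.** **Rigidity (Section 3).** Theorem 1 replaces the conditional result by a classification. Under Brier settlement, no adaptive map of window marginals composes, however irregular it is. The theorem also treats general scores and proves (S3) for finite-window, multiclass softmax. **Pricing (Section 4).** The obstruction persists under every payment rule that must serve two possible stakes (Theorem 2). **Exact repair (Section 5).** For arbitrary weight rules, the rent gradients per unit stake sum to the divergence of the truthful allocation. This yields a characterization (Theorem 3) and an adaptive rule with zero report distortion, where the earlier trust region of radius $\tau$ gives an $O(\sqrt\tau)$ bound.

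## 2 The repeated mechanism and its environments

### 2.1 Primitives and timeline

We use the mechanism of Anonymous (2026), which builds on Wang (2026). There are $n\ge2$ agents and $K\ge2$ outcomes. Types and reports lie in the relative interior $\mathcal P$ of the outcome simplex. Gradients in these variables are taken in $\mathcal T=\{h:\mathbf 1^\top h=0\}$.

For a profile $b\in\mathcal P^n$, write
$$p=\bar b=\tfrac1n\sum_j b_j,\qquad q_j=\tfrac1{n-1}\sum_{k\ne j}b_k,\qquad u_j=p-q_j .$$
Then $\sum_ju_j=0$, and $(p,(u_j)_{j\ne i})$ are linear coordinates for the profile. A profile is a *consensus* if every $u_j$ is zero. Once an agent $i$ is fixed, $b^h$ denotes $b$ with $b_i$ replaced by $b_i+h$.

A strictly proper score $\mathcal S$ is *smooth* if each $\mathcal S(\cdot,y)$ is $C^2$ and
$$M(p):=-\sum_yp_y\nabla^2\mathcal S(p,y)\succ0\quad\text{on }\mathcal T .$$
All scores below are smooth. A score is *logarithmic* if it has the form $c\log p_y+k_y$. The marginals are $\Delta_j(b,y)=\mathcal S(p,y)-\mathcal S(q_j,y)$. For the Brier score $-\frac12\|p-e_y\|^2$,
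$$\Delta_j(b,y)=\tfrac12\|u_j\|^2+u_j\cdot(e_y-p).\tag{1}$$

At epoch $t\le H$ the agents submit reports $r_t$. The label $y_t$ becomes public after a finite delay $D_t$, and agent $i$ then receives $\alpha\Delta_i(r_t,y_t)$, where $\alpha>0$. Delays are independent of types and labels and are unaffected by reports.

Fixed initial weights are served until the first window fills. After that, epoch $\ell$ uses a window $I_\ell$ of $m$ settled samples, determined by the delays and the publication cadence:
$$\hat s_\ell=f\Big(\sum_{s\in I_\ell}\Delta(r_s,y_s)\Big),\qquad f(x):=\varphi(x/m).$$
The *weight map* $\varphi$ is any Borel map from $\mathbb R^n$ to the weight simplex. We assume that some window is served with positive probability.

### 2.2 Utility and composition

With stake $\chi_i\ge0$ and discount $\beta\in(0,1]$, where $\beta<1$ if $H=\infty$,
$$U_i=\mathbb E\sum_t\beta^{t+D_t}\alpha\Delta_i(r_t,y_t)+\chi_i\,\mathbb E\sum_\ell\beta^\ell\hat s_{i,\ell}.\tag{2}$$
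The rent gradient $a_i$ is the gradient of the second term in one report, at truthful play. The exposure of epoch $t$ is $\Lambda_t=\sum_\ell\beta^\ell\Pr(t\in I_\ell)$.

An *environment* is a process $(b_t,y_t)$, unaffected by reports, with types in a compact subset of $\mathcal P$. Given $b_t$ and all earlier types and labels, $y_t$ has law $\bar b_t$.

**Definition 1.** The mechanism is *truthful for $i$* if, in every environment and against truthful peers, no strategy gives $i$ more utility than truthful reporting. It *composes* if it is truthful for every agent.

With zero stakes every map composes, because properness maximizes the settlement term by term. We permit ties in Definition 1, so our negative results also rule out strict equilibrium.

### 2.3 Attainable statistics and continuation rent

Let $R_1=\{\Delta(b,y):b\in\mathcal P^n,\ 1\le y\le K\}$. Let $R_k$ be its $k$-fold sumset, with $R_0=\{0\}$. A consensus has marginal vector zero, so these sets are nested and path-connected. Only the values of $f$ on $R_m$ are ever used.

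A *context at $t$* fixes the labels before $t$ and the profiles at all other epochs, using finitely many distinct profiles. Within a context, the *continuation rent* $W_i(r,y)$ is the expectation of $\sum_\ell\beta^\ell\hat s_{i,\ell}$ when epoch $t$ has reports $r$ and label $y$ and all other reports are truthful. The *truthful allocation* is
$$V_i(b)=\sum_y\bar b_yW_i(b,y).$$

## 3 Truthfulness composes only for constant maps

**Theorem 1 (Rigidity).** *Fix any delay law, cadence, discount, price $\alpha$ and Borel weight map.*

**(a) (Brier settlement.)** *Let $m\ge2$. If $\chi_i>0$ and the mechanism is truthful for $i$, there are constants $c_0,c_1$ such that*
$$f_i(x)=c_0+c_1x_i\qquad\text{for every }x\in R_m .$$
*If all stakes are positive, the mechanism composes if and only if $f$ is constant on $R_m$. For a permutation-equivariant map, one positive stake suffices.*

**(b) (Every smooth score.)** *Let $m\ge3$ and let all stakes be positive. The interior of $R_{m-1}$ is nonempty. If the mechanism composes, $f$ is almost everywhere constant on each component of that interior, and a continuous $f$ is constant on $R_{m-3}$. A real-analytic map composes if and only if it is constant.*

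**(c) (Invisibility to full-information detectors.)** *Suppose a necessary condition in (a) or (b) fails. For every $\varepsilon>0$, there is an environment in which an agent strictly gains by changing a single report by at most $\varepsilon$, with the following property. Any detector that observes all reports, labels and delays, and has false-alarm probability at most $\delta$ in every truthful environment, fires with probability at most $(1+\varepsilon)\delta$.*

**(d) (Stationary types.)** *Let $m\ge1$, $\chi_i>0$ and $\Lambda_t>0$. Suppose $\mathcal S$ is real-analytic and not logarithmic. Suppose $\varphi$ is real-analytic with $\partial_j\varphi_i(0)\ne0$ for some $j\ne i$, as holds for softmax. Then, in the stationary environment $b_s\equiv b$, the rent gradient at $t$ is nonzero for all $b$ outside a closed null set.*

*Proof kernel.* Incentive compatibility implies an envelope identity that is linear in the rent and requires no smoothness. Placing selected samples at consensus isolates one window. Its other $m-1$ samples then translate the argument of $f$ through an open set, which allows us to smooth $f$.

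For Brier, a change in $p$ shifts (1) by the same vector for every label. The other samples can cancel this shift. We can therefore vary the label probabilities while holding every possible window statistic fixed. The first-order condition becomes a polynomial identity in $p$, which forces every peer derivative of $f_i$ to vanish. An expansion near consensus treats the other non-logarithmic scores, and an exact identity treats the logarithmic ones. Full proofs: Appendices A and B. □

Part (a) covers softmax, clipped proportional weights, winner-take-all selection, dead-zone maps with fixed watermarks, and their trust-region projections. Each is manipulable unless it is constant on $R_m$. Part (d) supplies hypothesis (S3), so the earlier conclusions about profitable farming apply at almost every stationary profile for those maps.

Definition 1 lets types depend on earlier outcomes. The next result shows that Brier rigidity needs little of this freedom, and that its window condition is sharp.

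**Proposition 1 (Scope of Brier rigidity).**

1. *Suppose that, with positive probability, a served window contains one sample whose label is public before another of its samples is reported. Then Theorem 1(a) holds even when environments are restricted to deterministic type sequences.*
2. *For $m=1$, $K=2$ and $n\ge3$, some map that is nonconstant on $R_1$ composes at all stakes.*

## 4 Payments cannot price a private stake

A general *weight rule* is a Borel function of the settled records and an independent random seed. A general *payment rule* is a Borel function of the whole history whose discounted total is bounded when reports stay in a compact subset of $\mathcal P$. It replaces the first term of (2).

If $\chi_i$ is known, charging $\chi_i\hat s_{i,\ell}$ at epoch $\ell$ cancels the rent. This is the compensation principle of Boutilier (2012). Any uncertainty about the stake removes this option.

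**Theorem 2 (No pricing).** *In Theorem 1(a,b), keep the weight map and replace settlement by any payment rule. The necessary conditions on $f$ still hold when "truthful at a positive stake" is replaced by "truthful at two distinct stakes." They also hold if an agent first announces its stake to select a payment rule, provided the announcement does not affect weights and honest announcement followed by truthful reporting is optimal.*

*Proof kernel.* Subtracting the envelope identities for the two stakes eliminates the payment. Cowgill (2026) uses this subtraction for a decision made before the outcome. Our weights may depend on the outcome, so the resulting identity does not by itself imply constancy. That step comes from Theorem 1. Full proof: Appendix C. □

## 5 Truthful allocations, and an exact repair

We now let weights use the entire settled record. Write $\nabla_i$ for the gradient in agent $i$'s component, and define $\operatorname{div}V=\sum_i\nabla_iV_i\in\mathcal T$.

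**Theorem 3 (Divergence characterization).**

**(a) (Necessity.)** *Take any weight rule and context. If $W$ is $C^1$ and stakes are positive, the rent gradients in that context satisfy*
$$\sum_i a_i/\chi_i=\operatorname{div}V .$$
*Without assuming smoothness, suppose each agent is truthful at one positive stake under settlement, or at two stakes under some payment rule. Then $V_i$ is Lipschitz in $b_i$ and $\operatorname{div}V=0$ almost everywhere. If $n=2$, $V$ depends only on $\bar b$. If agent $i$ is truthful at all stakes, $V_i$ is convex in $b_i$.*

**(b) (Sufficiency.)** *Let $V$ be $C^2$ on the closed product of simplices, with $\sum_iV_i=0$ and $\operatorname{div}V=0$. Choose $\mu\ge0$ with $\nabla_i^2V_i\succeq-\mu\,\mathrm{Id}$ for all $i$. Use Brier settlement and the weights*
$$\hat s_{i,\ell}=\frac1n+\frac\eta m\sum_{s\in I_\ell}\Gamma_i(r_s,y_s),\qquad
\Gamma_i(r,y)=V_i(r)+n\nabla_iV_i(r)\cdot(e_y-\bar r),\tag{3}$$
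*with $\eta>0$ small enough to keep them nonnegative. The truthful allocation at $t$ is a constant plus $(\eta\Lambda_t/m)V$. Truthful reporting is a strict best response in every environment whenever*
$$\chi_i\,\eta\,\mu\sum_{k=0}^H\beta^k<\alpha m/n^2 .$$
*In particular, if each $V_i$ is convex in $b_i$, this holds at every stake.*

Here "strict" means that any strategy which changes a report with positive probability loses utility.

*Proof kernel.* A change in $b_i$ moves both the report and the label law. Its effect on the label law is the same for every agent, so that contribution cancels when we sum the weights. Conversely, (3) is a tangent-plane score for each agent, and zero divergence makes these scores sum to zero. Full proof: Appendix D. □

**Corollary 1 (Exact repair).** *Let $n\ge3$ and use Brier settlement. Consider the affine map $\varphi_i(x)=\frac1n+\eta(x_i-\bar x)$, with $\eta>0$ small enough to give nonnegative weights on attainable statistics. Feed it window averages of*
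$$\widetilde\Delta_j(r,y)=\tfrac12\|u_j\|^2+\frac{n-2}{n-1}\,u_j\cdot(e_y-\bar r)$$
*in place of (1), with $u_j$ computed from $r$. The mechanism is then strictly truthful for every stake, window and delay law. Under truthful play, its expected weights equal those of the original affine mechanism at every epoch.*

**Corollary 2 (Allocations that no mechanism delivers).** *Let $n\ge3$. No mechanism meeting the truthfulness hypothesis of Theorem 3(a) has a truthful allocation equal, up to a positive scale and an additive constant, to softmax or proportional weights on the expected Brier marginals $\frac12\|u_j\|^2$.*

## 6 Related work, limitations, and conclusion

**Related work.** The closest result is Theorem 1 of Anonymous (2026), from which we take the mechanism, the utility and the rent gradient. Forecasters with a stake in a decision are studied by Boutilier (2012), Wüthrich et al. (2023), Lovén and Tarkoma (2026), and Cowgill (2026). Cowgill proves that two possible stakes force a forecast-only decision rule to be constant. In those models the decision precedes the outcome. Here weights respond to labels, and nonconstant truthful rules exist. Our obstruction comes from compressing the record into window marginals.

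Our envelope lemma and tangent-plane formula adapt standard scoring-rule arguments (Savage, 1971; Gneiting and Raftery, 2007; Milgrom and Segal, 2002). Summing incentive conditions against a fixed budget goes back to Laffont and Maskin (1980) and Holmström (1982). Corollary 1 is a counterpart of the balanced quadratic mechanisms of Groves and Loeb (1975), combined with the group scoring idea of Conitzer (2009). Wagering and truthful expert learning (Lambert et al., 2008; Roughgarden and Schrijvers, 2017; Freeman et al., 2020; Luo et al., 2026) elicit individual beliefs about the label, whereas our reports are components of a pooled law.

**Limitations.** We prove rigidity on all of $R_m$ only for Brier. The classification concerns truthfulness across environments, and a nonconstant map may be truthful in a particular one. Theorem 1(c) concerns one small deviation and gives no lower bound on its gain. It complements the earlier cushion theorem, which allows sustained deviations against own-stream detectors. We do not treat collusion or rules that sell weight according to announced stakes.

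**Conclusion.** Under Brier settlement, neither a better map of window marginals nor a better payment rule reconciles adaptation with private stakes. With three or more agents, a small change to the statistic does.

## References

- Anonymous. When stagewise truthfulness fails to compose in adaptive ensembles. Submission to ICLR 2027, 2026.
- C. Boutilier. Eliciting forecasts from self-interested experts: Scoring rules for decision makers. *AAMAS*, 2012.
- V. Conitzer. Prediction markets, mechanism design, and cooperative game theory. *UAI*, 2009.
- B. Cowgill. Contracting for decision-relevant beliefs. arXiv:2609.23285, 2026.
- R. Freeman, D. Pennock, C. Podimata, and J. W. Vaughan. No-regret and incentive-compatible online learning. *ICML*, 2020.
- T. Gneiting and A. Raftery. Strictly proper scoring rules, prediction, and estimation. *JASA* 102:359–378, 2007.
- T. Groves and M. Loeb. Incentives and public inputs. *Journal of Public Economics* 4:211–226, 1975.
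- B. Holmström. Moral hazard in teams. *Bell Journal of Economics* 13:324–340, 1982.
- J.-J. Laffont and E. Maskin. A differential approach to dominant strategy mechanisms. *Econometrica* 48:1507–1520, 1980.
- N. Lambert et al. Self-financed wagering mechanisms for forecasting. *EC*, 2008.
- L. Lovén and S. Tarkoma. The endogeneity of miscalibration: Impossibility and escape in scored reporting. arXiv:2605.07671, 2026.
- Y. Luo, D. Pennock, and X. Wang. Decentralized aggregation of LLM predictions via wagering mechanisms. arXiv:2607.04389, 2026.
- P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica* 70:583–601, 2002.
- T. Roughgarden and O. Schrijvers. Online prediction with selfish experts. *NIPS*, 2017.
- L. Savage. Elicitation of personal probabilities and expectations. *JASA* 66:783–801, 1971.
- Z. Wang. When individually calibrated models become collectively miscalibrated. arXiv:2605.18858, 2026.
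- M. Wüthrich, M. York, and D. Parkes. Belief elicitation from agents with competing incentives. arXiv:2302.14122, 2023.

## Appendix roadmap

| § | Contents | Supports |
|---|---|---|
| A | Envelope identity, isolation of a window, smoothing | All theorems |
| B | Rigidity, invisibility, stationary types | Theorem 1, Proposition 1(1) |
| C | Two stakes and payment menus | Theorem 2 |
| D | Divergence and the repaired rule | Theorem 3, corollaries, Proposition 1(2) |

## A From incentives to an identity for one window

Fix agent $i$. For a Borel function $G(b,y)$, put $\langle G\rangle(b)=\sum_y\bar b_yG(b,y)$. Let $\mathcal E_i$ consist of the functions satisfying
$$\langle G\rangle(b^h)-\langle G\rangle(b)=\frac1n\int_0^1\sum_yh_yG(b^{sh},y)\,ds\tag{4}$$
for all $b,b^h\in\mathcal P^n$, with an integrable integrand.

This is a vector space. For its members, $s\mapsto\langle G\rangle(b^{sh})$ is continuous. By the product rule, a $C^1$ function belongs to $\mathcal E_i$ exactly when $\sum_yp_y\nabla_iG(b,y)=0$ everywhere. Thus $\mathcal E_i$ contains the constants and, by properness, $\Delta_i$.

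**Probes.** Given a context at $t$ and a profile $b$, construct the following environment. At epochs other than $t$, use the context's profiles. At $t$, use $b$ if the earlier labels match the context. Otherwise use a fixed profile whose $i$-th component differs from $b_i$.

An *$\varepsilon$-probe* reports $b_i+h$ at epoch $t$ when the agent's type is $b_i$, and is otherwise truthful. We require
$$\|h\|\le\varepsilon,\qquad p_y\le(1+\varepsilon)(p_y+h_y/n)\quad\text{for all }y .$$
Let $P_i(r,y)$ be the expected discounted payment in the context, defined like $W_i$.

**Lemma 1 (Envelope).** *Take any weight and payment rules. If, for some $\varepsilon>0$, no $\varepsilon$-probe benefits $i$, then $P_i+\chi_iW_i\in\mathcal E_i$ in every context. Under settlement with $\chi_i>0$, it follows that $W_i\in\mathcal E_i$.*

*Proof.* Put $G=P_i+\chi_iW_i$. The earlier labels match the context with positive probability. An unprofitable probe therefore gives
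$$\langle G\rangle(b)\ge\sum_y\bar b_yG(b^h,y)=\langle G\rangle(b^h)-\tfrac1n\sum_yh_yG(b^h,y).\tag{5}$$
Now fix any segment from $b$ to $b^h$, and let $\gamma(s)=\frac1n\sum_yh_yG(b^{sh},y)$. By compactness, (5) applies in both directions between all sufficiently close points of the segment. For such $s<s'$,
$$(s'-s)\gamma(s)\le\langle G\rangle(b^{s'h})-\langle G\rangle(b^{sh})\le(s'-s)\gamma(s').$$
So $\gamma$ is nondecreasing. Summing over finer partitions gives (4). Under settlement, $P_i$ is a constant plus a multiple of $\Delta_i$, and hence lies in $\mathcal E_i$. □

For a weight map, define $G_X(b,y)=f_i(X+\Delta(b,y))$.

**Lemma 2 (One window).** *If $W_i\in\mathcal E_i$ in every context, then $G_X\in\mathcal E_i$ for every $X\in R_{m-1}$.*

*Proof.* There are countably many possible windows, so some fixed set $I$ is served with positive probability. Put $t=\max I$ and $J=I\setminus\{t\}$. Give the epochs $s\in J$ profiles and labels with arbitrary marginal vectors $x_s\in R_1$. Put all epochs outside $I$ at one consensus profile. With $x_S=\sum_{s\in S}x_s$,
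$$W_i=\text{const}+\sum_{S\subseteq J}c_SG_{x_S},\qquad c_S=\sum_\ell\beta^\ell\Pr(t\in I_\ell,\ I_\ell\cap J=S).$$
Here $c_S\ge0$ and $c_J>0$.

Induct on the number of nonzero $x_s$. Terms whose $S$ contains all their indices equal $G_{x_J}$ and have positive total coefficient. Every other term has fewer nonzero summands and lies in $\mathcal E_i$ by induction. Hence $G_{x_J}\in\mathcal E_i$. □

**Smoothing.** Assume the conclusion of Lemma 2. Let $B$ be an open ball with closure in $\operatorname{int}R_{m-1}$. Let $F=f_i*\rho$, where $\rho$ is a smooth probability density with sufficiently small support around zero. Since $f_i$ is bounded, Fubini lets us average (4) over translations. Thus $F(X+\Delta)\in\mathcal E_i$, and
$$\sum_yp_y\nabla_i\big[F(X+\Delta(b,y))\big]=0\qquad(X\in B,\ b\in\mathcal P^n).\tag{6}$$

Write $\mathbf e_j$ for the coordinate vectors of $\mathbb R^n$. Put $v=(\mathbf e_i-\mathbf 1/n)/(n-1)$ and $g_y=\nabla\mathcal S(p,y)$. A change $h$ in $b_i$ moves $p$ by $h/n$ and each $q_j$, $j\ne i$, by $h/(n-1)$. With $x_y=X+\Delta(b,y)$, the left side of (6) therefore equals
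$$\sum_yp_y\Big[\partial_vF(x_y)\,g_y+\frac1{n-1}\sum_{j\ne i}\partial_jF(x_y)\big(g_y-\nabla\mathcal S(q_j,y)\big)\Big].\tag{7}$$

**Lemma 3 (Near consensus).** *Let $F$ be any $C^2$ function and put $C(p)=\sum_yp_yg_yg_y^\top$. At the profile with $q_j=p-\epsilon u_j$ and $\sum_ju_j=0$, expression (7) equals*
$$\epsilon\sum_{j\ne i}\Big[(\partial_j-\partial_i)\partial_vF(X)\,C(p)-\frac{\partial_jF(X)}{n-1}M(p)\Big]u_j+o(\epsilon),$$
*locally uniformly in $X$. If $\mathcal S$ is not logarithmic and $\partial_jF(X)\ne0$, the $j$-th bracket is nonzero for some $p$.*

*Proof.* We have $\Delta_k=\epsilon u_k\cdot g_y+o(\epsilon)$ and $g_y-\nabla\mathcal S(q_j,y)=\epsilon\nabla^2\mathcal S(p,y)u_j+o(\epsilon)$. Substitute these in (7), and use $\sum_yp_yg_y=0$ and $u_i=-\sum_{j\ne i}u_j$. This gives the expansion.

Differentiating $\sum_yp_yg_y=0$ in the direction $e_y-p$ gives $g_y=M(e_y-p)$. Hence $C=M\Sigma M$, where $\Sigma=\operatorname{diag}(p)-pp^\top$ acts on $\mathcal T$. Suppose the bracket vanishes for all $p$ while $\partial_jF(X)\ne0$. Then $M=c\,\Sigma^{-1}$ for a constant $c$. It follows that $g_y=c\,\Sigma^{-1}(e_y-p)=c\nabla\log p_y$, so $\mathcal S$ is logarithmic. □

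## B Proof of Theorem 1

The necessity arguments for (a) and (b) use only the conclusion of Lemma 2.

### B.1 Part (a)

*Step 1: the set $\Omega=R_m\setminus\{0\}$ is open and connected.*

We first show that $b\mapsto\Delta(b,y)$ is a submersion away from consensus. Use $(q_j)$ as coordinates, so that $p=\bar q$. A vector $\lambda\in\mathbb R^n$ annihilates the image of the differential exactly when
$$\bar\lambda(e_y-p)=\lambda_j(e_y-q_j)\quad\text{for all }j .$$
If $\bar\lambda=0$, then $\lambda=0$. Otherwise normalize $\bar\lambda=1$. The $y$-th coordinate gives $\lambda_j=(1-p_y)/(1-q_{j,y})>0$. Both $(\lambda_j)$ and $(1/\lambda_j)$ then have mean one. Strict convexity of the reciprocal forces every $\lambda_j=1$, and hence every $q_j=p$.

By (1), $\sum_j\Delta_j=\frac12\sum_j\|u_j\|^2$, which is positive away from consensus. Thus $R_1\setminus\{0\}$ is open. So is
$$R_k\setminus\{0\}=(R_1\setminus\{0\})+R_{k-1}\qquad(k\ge1).$$
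Coordinate sums are nonnegative on $R_k$, so this set is exactly $\operatorname{int}R_k$. In particular, $\Omega=\operatorname{int}R_{m-1}+R_1$.

For connectedness, fix $x^*\in R_1\setminus\{0\}$. Write a point of $\Omega$ as $x+X$ with $x\in R_1\setminus\{0\}$ and $X\in R_{m-1}$. Move $X$ to $x^*$ within $R_{m-1}$, and then move $x$ to zero within $R_1$. The sum stays in $\Omega$.

*Step 2: the formula holds almost everywhere.*

For Brier, (6) and (7) give
$$\sum_yp_y\Big[\partial_vF(x_y)(e_y-p)-\frac1{n-1}\sum_{j\ne i}\partial_jF(x_y)u_j\Big]=0.\tag{8}$$
Hold $u$ fixed. For small $\xi\in\mathcal T$, replace $p$ by $p+\xi$ and each $X_j$ by $X_j+u_j\cdot\xi$. By (1), every $x_y$ is unchanged.

With these points frozen, (8) is a polynomial identity in $p$ on an open subset of the simplex's affine hull. It therefore holds on the whole hull. Evaluating at $p=e_y$ gives
$$\sum_{j\ne i}\partial_jF(x_y)u_j=0 .$$
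Now vary $(u_j)_{j\ne i}$ through an open set, adjusting $X$ to keep this one point $x_y$ fixed. We obtain $\partial_jF=0$ on the open set $B+R_1$, for all $j\ne i$.

Equation (8) reduces to $\sum_yp_y\partial_iF(x_y)(e_y-p)=0$. Hence $\partial_iF(x_y)$ is the same for all labels. Fix $y'\ne y$, and vary $u$ while adjusting $X$ to keep $x_{y'}$ fixed. The point
$$x_y=x_{y'}+\big(u_k\cdot(e_y-e_{y'})\big)_k$$
can move in the direction $\mathbf e_i-\mathbf e_j$. Therefore $(\partial_i-\partial_j)\partial_iF=0$, and so $\partial_i^2F=0$ on $B+R_1$.

Let the smoothing radius tend to zero and vary $B$. As distributions on $\Omega$, we have $\partial_jf_i=0$ for $j\ne i$ and $\partial_i^2f_i=0$. Connectedness gives $f_i=c_0+c_1x_i$ almost everywhere on $\Omega$.

*Step 3: there are no exceptional points.*

Put $\zeta(x)=f_i(x)-c_0-c_1x_i$ and $Z_X(b,y)=\zeta(X+\Delta(b,y))$. Then $Z_X\in\mathcal E_i$ for all $X\in R_{m-1}$.

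Fix $x\in\Omega$. By Step 1, there are a label $y$ and a relatively compact open set of profiles on which $X(b):=x-\Delta(b,y)$ lies in $\operatorname{int}R_{m-1}$. For a small $h\ne0$ and any label $y'$, consider the map
$$b\longmapsto X(b)+\Delta(b^h,y')\in\Omega .$$
It is affine. With $d=e_{y'}-e_y$, its linear part is
$$(\dot p,\dot u)\longmapsto-(h\cdot\dot p)\,v+\sum_{j\ne i}\Big[(d\cdot\dot u_j)(\mathbf e_j-\mathbf e_i)-\frac{h\cdot\dot u_j}{n-1}\mathbf e_j\Big].$$

This linear map is onto. An annihilator $\lambda$ must satisfy $\lambda_i=\bar\lambda$ and
$$(\lambda_j-\lambda_i)d=\lambda_jh/(n-1)\qquad(j\ne i).$$
Summing over $j\ne i$ gives $\lambda_ih=0$, so $\lambda_i=0$. For $0<\|h\|<1$ we have $h\ne(n-1)d$, so every $\lambda_j=0$.

Preimages of null sets are therefore null. Take $h=h_0/k$ for a fixed small $h_0\ne0$ and $k=1,2,\dots$. For almost every $b$, we get $\langle Z_{X(b)}\rangle(b^{h_0/k})=0$ for all $k$. Continuity along the line gives
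$$\sum_{y'}p_{y'}\,\zeta\Big(x+\big(u_j\cdot(e_{y'}-e_y)\big)_j\Big)=0$$
for almost every $(p,u)$ in an open set. By Fubini, for some $u$ this holds on a positive-measure set of $p$. The arguments of $\zeta$ do not depend on $p$, so every coefficient vanishes. The coefficient with $y'=y$ is $\zeta(x)$.

Finally, take $X=0$ and a consensus $b$. Then $\zeta(0)=\lim_k\langle Z_0\rangle(b^{h_0/k})=0$.

*Step 4: normalization.*

If all stakes are positive, each $f_j$ is affine in $x_j$ alone. For an equivariant map, the same follows from one agent because $R_m$ is permutation-invariant. Since $\sum_jf_j=1$ on the open set $\Omega$, all slopes vanish. Conversely, if $f$ is constant on $R_m$, reports do not affect rent, and properness gives composition. □

### B.2 Part (b)

*Non-logarithmic scores.* By (6), every bracket in Lemma 3 vanishes for all $p$. Hence $\partial_jF=0$ on $B$ for $j\ne i$.

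*Logarithmic scores.* Rescale the argument of $f$ so that $\mathcal S(p,y)=\log p_y$. The additive constants cancel in the marginals. Put $z^y_j=q_{j,y}/p_y$, so that $\sum_jz^y_j=n$ and $\Delta(b,y)=-\log z^y$ coordinatewise. Define
$$w(z)=\frac{\mathbf 1}n-\frac1{n-1}\sum_{k\ne i}\frac{\mathbf e_k}{z_k},\qquad \Phi(X,z)=\nabla F(X-\log z)\cdot w(z).$$
Equation (6) says that $\sum_yh_y\Phi(X,z^y)=0$ for all $h\in\mathcal T$. Thus $\Phi(X,z^y)$ does not depend on $y$.

Take $z$ near $\mathbf 1$ with coordinate sum $n$. For any $p\in\mathcal P$ with $p_1\le\frac12$, the choices
$$z^1=z,\qquad z^y=\frac{\mathbf 1-p_1z}{1-p_1}\quad(y\ne1)$$
come from the valid profile $b_{j,y}=p_y\big(n-(n-1)z^y_j\big)$. Letting $p_1\to0$ gives $\Phi(X,z)=\Phi(X,\mathbf 1)$.

Differentiate in $z_j$, $j\ne i$, with $z_i=n-\sum_{k\ne i}z_k$. At $x=X-\log z$,
$$\Big(\frac{\mathbf e_i}{z_i}-\frac{\mathbf e_j}{z_j}\Big)^{\!\top}\nabla^2F(x)\,w(z)+\frac{\partial_jF(x)}{(n-1)z_j^2}=0.\tag{9}$$
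Fix $x\in B$ and let $X=x+\log z$ vary. Then (9) holds for all $z$ near $\mathbf 1$, so it is an identity of rational functions in $(z_k)_{k\ne i}$. We extract two consequences.

- Multiply by $z_i$ and set all $z_k=n/(n-1)$ for $k\ne i$. This gives $\partial_i^2F=0$.
- Multiply by $z_j^2$, set $z_j=0$, and set the other free coordinates to one. This gives $\partial_j^2F+\partial_jF=0$.

Apply these identities to every $F_i=f_i*\rho$. Since $\sum_iF_i=1$, summing the second over $i\ne j$ yields $\partial_j^2F_j+\partial_jF_j=0$. The first then gives $\partial_jF_j=0$ on $B$.

All terms of (9) involving $\partial_iF$ and its derivatives now vanish. After multiplication by $z_j$, what remains is affine in the independent variables $1/z_k$, $k\ne i$. The coefficients for $k\ne i,j$ give $\partial_j\partial_kF=0$. The constant term then gives $\partial_j^2F=0$. Hence $\partial_jF=0$.

*Conclusion.* In both cases $\partial_jF_i=0$ for $j\ne i$, and normalization gives $\partial_jF_j=0$. Removing the smoothing shows that the distributional Jacobian of $f$ vanishes on $\operatorname{int}R_{m-1}$.

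It remains to locate this interior. At consensus, the differential of $\Delta(\cdot,y)$ maps onto the zero-sum hyperplane, because $g_y=M(e_y-p)\ne0$. The sum $\sum_j\Delta_j$ is zero at consensus and has positive expectation elsewhere, by strict properness. So its differential is nonzero for some label at profiles arbitrarily close to consensus. Adding one such sample to a consensus sample gives a submersion onto $\mathbb R^n$.

Thus $R_2$ contains open balls $B'$ arbitrarily close to zero. Each $R_{m-3}+B'$ is an open connected subset of $R_{m-1}$. If $f$ is continuous, then $f(x+z)=f(z)$ for $x\in R_{m-3}$ and $z\in B'$. Letting $z\to0$ gives $f(x)=f(0)$. An analytic $f$ that is constant on an open set is constant everywhere. The converse is as in Step 4. □

### B.3 Parts (c) and (d)

*(c)* The preceding proofs need only that no $\varepsilon$-probe is profitable, for one $\varepsilon>0$. If their conclusion fails, there is a profitable probe for every $\varepsilon$.

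Compare that probe with truthful play in the environment whose types are the probe's reports. In both, the reports are the same functions of earlier labels. The conditional label laws differ only at $t$, where their ratio is at most
$$\max_y\frac{p_y}{p_y+h_y/n}\le1+\varepsilon .$$
Every event in the full record, including an alarm, is therefore at most $1+\varepsilon$ times as likely under the probe.

*(d)* Take $F=f_i$. In a stationary environment, $a_i(b)$ equals $\chi_i\Lambda_t$ times the expectation of (7), where $X$ is the sum of $m-1$ independent truthful marginal vectors. This is a finite sum of real-analytic functions of $b$.

Along $q_j=p-\epsilon u_j$ we have $X=O(\epsilon)$. By the uniformity in Lemma 3, the coefficient of $\epsilon$ is given by that lemma at $X=0$. It is nonzero for some $p$ and $u$. So $a_i$ is not identically zero on the connected set $\mathcal P^n$, and its zero set is closed and null. □

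### B.4 Proposition 1(1)

Choose a window $I$ and $s\in I$ such that, with positive probability, $I$ is served and $y_s$ is public before the report at $t=\max I$. Use a deterministic type sequence with consensus outside $I$. Let the agent deviate at $t$ only if it has seen a prescribed value of $y_s$.

Condition on that event. The proof of Lemma 1 applies unchanged. The induction of Lemma 2, now on the number of non-consensus profiles, gives
$$\mathbb E\,G_{x_s+\sum_{k\in I\setminus\{s,t\}}\Delta(b_k,y_k)}\in\mathcal E_i ,$$
where $x_s\in R_1$ is prescribed and the expectation is over the other labels.

Suppose $x_s\ne0$. It can then move freely in the open set $R_1\setminus\{0\}$. Perturb each pooled mean $\bar b_k$ with its offsets fixed, and adjust $x_s$ to cancel the resulting label-independent shift in (1). Every function in the expectation is unchanged, while the label laws range independently over open sets. Their products span all functions of the label configuration. Since $\mathcal E_i$ is a vector space, each individual function belongs to it.

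This gives $G_X\in\mathcal E_i$ for all nonzero $X\in R_{m-1}$. Taking all the other samples at consensus gives $X=0$. Section B.1 now applies. □

## C Proof of Theorem 2

For stakes $\chi\ne\chi'$, Lemma 1 places both $P_i+\chi W_i$ and $P_i+\chi'W_i$ in $\mathcal E_i$. Subtracting gives $W_i\in\mathcal E_i$ in every context. This holds for any weight rule. For a weight map, Lemma 2 and Sections B.1–B.2 give the stated conclusions.

Now suppose the two stakes select different payment rules. Fix an environment and the peers' announcements. Truthful reporting produces the same weights under either rule. Each stake weakly prefers its own rule, so the two truthful expected payments are equal.

An agent with stake $\chi$ therefore attains its optimal utility by announcing $\chi'$ and reporting truthfully. This holds in every environment. The single rule selected by $\chi'$ is thus truthful at both stakes, and the first paragraph applies. □

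## D Divergence and exact repair

### D.1 Proof of Theorem 3

*(a)* The sum $\sum_iW_i=\sum_\ell\beta^\ell$ is constant. If $W$ is $C^1$, then for $h\in\mathcal T$,
$$h\cdot\nabla_iV_i=h\cdot a_i/\chi_i+\tfrac1n\sum_yh_yW_i(b,y).$$
The last term sums to zero over $i$, because $\sum_yh_y=0$. This proves the identity.

Under either truthfulness hypothesis, Lemma 1 and Appendix C give $W_i\in\mathcal E_i$. Since $W_i$ is bounded, (4) makes $V_i$ uniformly Lipschitz in $b_i$. Differentiation along lines and Fubini give, for each $h$ in a basis of $\mathcal T$,
$$h\cdot\nabla_iV_i=\tfrac1n\sum_yh_yW_i(b,y)\quad\text{almost everywhere}.$$
Summing over $i$ yields $\operatorname{div}V=0$.

If $n=2$, then $V_1+V_2$ is constant, so $V_1$ is Lipschitz in both variables. Zero divergence becomes $\nabla_1V_1=\nabla_2V_1$. Hence $V_1$ is constant on each convex fiber of $b\mapsto\bar b$.

If $i$ is truthful at every stake, (5) holds for all feasible $h$. Divide it by $\chi_i$ and let $\chi_i\to\infty$. We obtain
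$$V_i(b)=\max_{r_i}\sum_y\bar b_yW_i\big((r_i,b_{-i}),y\big),$$
which is a maximum of affine functions of $b_i$.

*(b)* The hypotheses give $\sum_i\Gamma_i=0$, and each $\Gamma_i$ is bounded. So (3) defines valid weights for small $\eta$. Also $\langle\Gamma_i\rangle=V_i$, which gives the stated truthful allocation.

A deviation $h$ makes $\bar b-\bar r=-h/n$. By Taylor's inequality,
$$\sum_y\bar b_y\Gamma_i(b^h,y)=V_i(b^h)-\nabla_iV_i(b^h)\cdot h\le V_i(b)+\tfrac\mu2\|h\|^2 .$$
The expected Brier marginal falls by exactly $\|h\|^2/(2n^2)$.

Condition on all delays. Up to a constant, utility is the expectation of
$$\sum_t\Big[\alpha\beta^{t+D_t}\Delta_i(r_t,y_t)+\frac{\chi_i\eta}m\Big(\sum_{\ell:\,t\in I_\ell}\beta^\ell\Big)\Gamma_i(r_t,y_t)\Big].$$
The inner sum is at most $\beta^{t+D_t}\sum_{k=0}^H\beta^k$. Condition further on everything preceding the draw of $y_t$, including the current types and reports. A deviation $h_t$ changes the expected $t$-th term by at most
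$$-\frac{\beta^{t+D_t}}2\Big(\frac\alpha{n^2}-\frac{\chi_i\eta\mu}m\sum_{k=0}^H\beta^k\Big)\|h_t\|^2 .$$
This is negative whenever $h_t\ne0$. Reports do not affect the environment, so summing over $t$ covers every adaptive strategy. □

### D.2 Proofs of the corollaries

*Corollary 1.* Put $\kappa=(n-2)/(n-1)$ and
$$V_i=\tfrac12\|u_i\|^2-\tfrac1{2n}\sum_j\|u_j\|^2 .$$
The derivative of $u_j$ in $b_i$ is $\frac{\mathbf 1\{i=j\}-1/n}{n-1}\mathrm{Id}$. Therefore
$$\nabla_iV_i=\frac\kappa nu_i,\qquad\nabla_i^2V_i=\frac\kappa{n^2}\mathrm{Id}.$$
The divergence vanishes because $\sum_iu_i=0$, and we may take $\mu=0$. Formula (3) becomes $\Gamma_i=\widetilde\Delta_i-\frac1n\sum_j\widetilde\Delta_j$, which is the stated rule.

Moreover,
$$\widetilde\Delta(r,y)=\kappa\Delta(r,y)+(1-\kappa)\sum_{y'}\bar r_{y'}\Delta(r,y').$$
This is a convex combination of attainable marginals, so the affine weights stay nonnegative. It has the same truthful expectation as $\Delta$. Windows are independent of the environment, so expected weights agree. □

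*Corollary 2.* Let $V=\varphi(x)$ with $x_j=\frac12\|u_j\|^2$. The chain rule and $\sum_i\varphi_i=1$ give
$$\operatorname{div}V=\frac1{n-1}\sum_i\partial_i\varphi_i(x)\,u_i .$$
Take $u_2=\dots=u_n\ne0$, so that $u_1=-(n-1)u_2$. The divergence is then $(\partial_1\varphi_1-\partial_2\varphi_2)u_1/(n-1)$. Since $n\ge3$, we have $\varphi_1\ne\varphi_2$ and $\varphi_1+\varphi_2<1$.

For softmax with parameter $\theta\ne0$, the difference of derivatives is $\theta(\varphi_1-\varphi_2)(1-\varphi_1-\varphi_2)$. For proportional weights it is $(\varphi_2-\varphi_1)/\sum_jx_j$. Both are nonzero. By continuity the divergence is nonzero on an open set, contradicting Theorem 3(a). □

### D.3 Proof of Proposition 1(2)

Use scalar binary coordinates, with $y\in\{0,1\}$. Put $e=y-p$ and $z_j=(y-q_j)/e>0$. Then $\sum_jz_j=n$, and
$$\Delta_j=e^2(z_j^2-1),\qquad\widetilde\Delta_j=e^2\big[(z_j-1)^2+2\kappa(z_j-1)\big].$$
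If $\Delta=0$, then $\widetilde\Delta=0$. Otherwise, the function $\xi\mapsto\sum_j\sqrt{1+\xi\Delta_j}$ is strictly concave on its domain. It equals $n$ at $\xi=0$ and at $\xi=e^{-2}$, and therefore nowhere else.

Thus $\Delta$ determines $e^2$, then $z$, and then $\widetilde\Delta$. The dependence is semialgebraic and hence Borel. When $m=1$, the rule of Corollary 1 is therefore a nonconstant map of the original marginals, and it composes at every stake. □
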